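# Optimal-Rate KKT Guarantees for Randomized Classifiers under Non-Convex Non-Smooth Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a smooth loss subject to $m$ constraints that are only Lipschitz continuous, as in fair classification. The PLADA algorithm treats this problem with proximal steps on the Lagrangian. Its mean squared stationarity residual after $T$ steps is $O(\log T/T)$, and its feasibility guarantee is asymptotic and assumes bounded multipliers. With the same type of step, we compute a mixture of at most $m+1$ classifiers and a common multiplier whose mean squared stationarity residual and complementarity error are $O(m^2/T)$. The constraint violation decays exponentially in $T/m^2$ from any starting point, and it is zero from a strictly feasible one. We assume no weak convexity, no constraint qualification and no bound on the multipliers. For fixed $m$, the resulting $O(\varepsilon^{-2})$ complexity is optimal. We also prove that randomization is necessary: finding a single $\varepsilon$-KKT classifier takes $\Theta(\varepsilon^{-3})$ steps, even with a linear loss and one regular constraint.

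## 1 Introduction

Classifiers used in lending, hiring and criminal justice are often required to treat demographic groups alike. Requirements such as demographic parity and equalized odds (Hardt et al., 2016) can be imposed during training, once indicator functions are replaced by continuous surrogates. The resulting constraints are typically neither convex nor differentiable. A training algorithm should nevertheless return, in a known number of steps, a classifier that satisfies them and is nearly stationary.

The paper *A Modified Proximal-Perturbed Lagrangian for Non-Convex Non-Smooth Representatives of Fairness Constraints*, cited below as [PLADA], addresses this problem. Its Theorem 1 bounds the squared Lagrangian residual of a uniformly random iterate by $O(\log T/T)$, where each iterate has its own multiplier. Its Theorem 2 states, without a rate, that limit points are feasible if the multipliers remain bounded. We ask which rate is attainable for all the KKT conditions together, with the same primal step and without that boundedness assumption.

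### 1.1 Related Work

The closest work is [PLADA]. Kim et al. (2024) report an $\tilde O(\varepsilon^{-2})$ bound for a related method with smooth constraints. Most other complexity results require more than Lipschitz continuity of the constraints. Boob et al. (2022) treat sums of smooth and convex functions under a constraint qualification. Jia & Grimmer (2022) and Huang & Lin (2023) obtain $O(\varepsilon^{-4})$ subgradient complexity for weakly convex constraints. For convex-composite constraints, Zhu & Li (2026) need $O(\varepsilon^{-3})$ prox-linear steps under local regularity. They obtain $O(\varepsilon^{-2})$ when piecewise linearity, strict complementarity and a linear independence condition are added.

For general Lipschitz functions, gradient methods target the weaker notion of Goldstein stationarity. Grimmer & Jia (2023) handle functional constraints, Buzaglo & Kornowski (2026) handle convex constraint sets, and Kornowski (2026) proves lower bounds. A subgradient is cheaper than a proximal step, so subgradient counts are not directly comparable with ours.

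Randomized classifiers are standard in fair learning (Agarwal et al., 2018; Cotter et al., 2019; Chamon et al., 2023). For non-convex models, these works obtain global guarantees by assuming approximate global minimization of the whole Lagrangian. We access the loss only through its values and gradients. The reduction of a mixture to $m+1$ atoms by linear programming is taken from Cotter et al. (2019).

Our algorithm builds on column generation (Dantzig & Wolfe, 1960) with central cutting planes (Levin, 1965; Newman, 1965; Goffin & Vial, 2002). The analysis uses an annealing inequality of Kalai & Vempala (2006), accuracy certificates in the sense of Nemirovski et al. (2010), and dual smoothing as in [PLADA]. The lower bound follows the hidden-chain method (Woodworth & Srebro, 2016; Carmon et al., 2020). Blocks of length about $\varepsilon^{-2}$ also appear in Kornowski (2026).

### 1.2 Our Contributions

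- We remove the logarithm from the rate of [PLADA] and obtain rates for the full KKT system of a mixture of $m+1$ classifiers. From a strictly feasible start, the output is exactly feasible (Theorem 1). The Lipschitz constant of the constraints and the feasibility margin enter only through an additive logarithm.

- We obtain the same rate from an arbitrary start, with exponentially small violation, under Assumptions 1–4 of [PLADA] alone (Theorem 2). Its Assumption 5 on the multipliers is not needed. To our knowledge, these are the first $O(\varepsilon^{-2})$ KKT guarantees for general Lipschitz constraints.

- We show that no algorithm returning a single classifier can match them. With feasibility and complementarity tolerance $\gamma\ge\varepsilon^2$, the complexity for a single classifier is $\Theta(\gamma^{-1}\varepsilon^{-2})$ on regular problems (Theorem 3).

## 2 Preliminaries

### 2.1 Fair Classification

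Let $F(\theta)$ be the training loss of the classifier with parameter $\theta$. Let $G_j(\theta)$ be its $j$-th surrogate disparity minus the permitted tolerance. Training amounts to solving
$$\min_{\theta\in\Theta}F(\theta)\quad\text{s.t.}\quad G(\theta)=(G_1(\theta),\dots,G_m(\theta))\le0,\tag{1}$$
where $\Theta$ is a closed convex subset of a Euclidean space.

A *mixture* is a finitely supported probability distribution $p$ on $\Theta$. It predicts by drawing $\theta\sim p$ and applying that classifier. For any function $\phi$ on $\Theta$, we write $\phi(p)=\mathbb E_{\theta\sim p}\,\phi(\theta)$. A mixture is feasible if $G(p)\le0$.

### 2.2 Lagrangian Relaxation and KKT Conditions

Let $\mathcal L(\theta,\lambda)=F(\theta)+\langle\lambda,G(\theta)\rangle$. The stationarity residual is
$$r(\theta,\lambda)=\operatorname{dist}\big(0,\ \nabla F(\theta)+\partial(\langle\lambda,G\rangle+\mathbb I_\Theta)(\theta)\big),$$
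where $\partial$ is the limiting subdifferential and $\mathbb I_\Theta$ is the indicator function of $\Theta$.

**Definition 1** (Approximate KKT pair). A mixture $p$ and a multiplier $\lambda\in\mathbb R^m_+$ form an *$(\varepsilon,\gamma)$-KKT pair* if
$$\mathbb E_p\,r(\theta,\lambda)^2\le\varepsilon^2,\qquad \max_jG_j(p)\le\gamma,\qquad \sum_j\lambda_j|G_j(p)|\le\gamma,\qquad \mathbb E_p|\mathcal L(\theta,\lambda)-\mathcal L(p,\lambda)|\le\gamma.$$

The first condition is stationarity in the atoms, and the last is stationarity in their weights. For a point mass the last condition is vacuous, and $\gamma=\varepsilon$ gives the usual notion of an $\varepsilon$-KKT point.

We measure complexity by the number of *calls* to the primal step of [PLADA, Eq. (9)]:
$$\mathcal P(c,\lambda,\eta)\in\operatorname*{argmin}_{\theta\in\Theta}\Big\{\langle\nabla F(c),\theta\rangle+\langle\lambda,G(\theta)\rangle+\frac1{2\eta}\|\theta-c\|^2\Big\}.\tag{2}$$
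As in that paper, the subproblem is solved exactly. A call returns any minimizer, together with $F$, $\nabla F$ and $G$ at that point.

## 3 Exponentially Weighted Lagrangian Framework

When $G$ is non-convex, the solution of (2) can jump as $\lambda$ varies. We therefore keep a pool of past solutions and use all of them to choose the next multiplier.

### 3.1 A Weighted Dual Region

Let $H$ be a slightly tightened version of $G$, specified in Algorithm 1. For a finite pool $S_k\subset\Theta$, define
$$V_k=\min\{F(p):\operatorname{supp}p\subseteq S_k,\ H(p)\le0\},\tag{3}$$
$$\mathcal K_k=\{(\lambda,v)\in\mathbb R^m_+\times\mathbb R:\ v\le F(\theta)+\langle\lambda,H(\theta)\rangle\ \text{ for all }\theta\in S_k\}.$$
By linear programming duality, $V_k$ is the maximum of $v$ on $\mathcal K_k$. For a temperature $h>0$, set
$$Z_k=\int_{\mathcal K_k}e^{v/h}\,d\lambda\,dv,\qquad(\lambda_k,v_k)=\frac1{Z_k}\int_{\mathcal K_k}(\lambda,v)\,e^{v/h}\,d\lambda\,dv.\tag{4}$$

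The potential $\log Z_k$ records both the decrease of the loss and the localization of the multiplier. It falls by a constant whenever a new point cuts off the barycenter $(\lambda_k,v_k)$. The dual search is never restarted, which is why no logarithm multiplies the leading term of our bound.

### 3.2 Description of Algorithm

The constants $L$, $M$ and $\Delta$ are defined in Section 4.

---

**Algorithm 1:** Barycentric Lagrangian method

1. **Input:** an accuracy $\varepsilon$ and a mixture $p^{\rm in}$ with at most $m+1$ atoms and $G(p^{\rm in})\le-s\mathbf 1$, where $s>0$. Set
$$\omega=\frac{\varepsilon^2}{112L},\quad h=\frac{\omega}{m+1},\quad\Lambda=\frac{6\Delta}s,\quad H=G+\frac\omega\Lambda\mathbf 1,\quad S_0=\operatorname{supp}p^{\rm in}.$$
2. **Search.** For $k=0,1,\dots$:
   - Compute $(\lambda_k,v_k)$ from (4) and a basic optimal solution $p_k$ of (3).
   - Let $C=\operatorname{supp}p_k\cup\operatorname{supp}p^{\rm in}$, and compute $\theta_c=\mathcal P(c,\lambda_k,1/L)$ for each $c\in C$.
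   - If $F(\theta_c)+\langle\lambda_k,H(\theta_c)\rangle\le v_k$ for some $c$, set $S_{k+1}=S_k\cup\{\theta_c\}$. Otherwise go to Step 3.
3. **Recovery.** Run the procedure of Lemma 6 on the current set $C$, with $R=3\Lambda$, $\delta=\omega$ and $\tau=\sqrt{L\omega}/M$. It returns a mixture $q$ and a multiplier $\bar\lambda$.
4. **Output** $\bar\lambda$ and a basic optimal solution $p$ of (6).

---

The recovery step works with the concave function
$$D(\lambda)=\min_{c\in C,\ \theta\in\Theta}\{U_c(\theta)+\langle\lambda,H(\theta)\rangle\},\qquad U_c(\theta)=F(c)+\langle\nabla F(c),\theta-c\rangle+L\|\theta-c\|^2.\tag{5}$$
One evaluation of $D$ takes $|C|\le2m+2$ calls with $\eta=1/(2L)$. The procedure evaluates $D$ at multipliers $\mu^i$, records minimizers $(c^i,\theta^i)$, and selects probability weights $\xi_i$. It returns $\bar\lambda=\sum_i\xi_i\mu^i$ and the mixture $q$ with weight $\xi_i$ on $\theta^i$.

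The last step removes redundant atoms. Over mixtures $p$ with weights $p_i$ on the points $\theta^i$, it solves
$$\min_p\ \sum_ip_i\chi_i\quad\text{s.t.}\quad G(p)=G(q),\tag{6}$$
where
$$\chi_i=\frac1L\big(3L\|\theta^i-c^i\|+M\|\mu^i-\bar\lambda\|\big)^2+\big|F(\theta^i)+\langle\bar\lambda,H(\theta^i)\rangle-D(\bar\lambda)\big|.$$

Besides the calls, the algorithm solves linear programs and computes barycenters of polyhedra of dimension at most $m+1$. We do not count this work. It does not involve the training data, but the method is intended for a small number of constraints.

## 4 Convergence Guarantees

We use the following assumptions, with positive constants $L$, $M$ and $B$.

**Assumption 1.** $\nabla F$ is $L$-Lipschitz on $\Theta$.

**Assumption 2.** $\|G(\theta)-G(\theta')\|\le M\|\theta-\theta'\|$ on $\Theta$.

**Assumption 3.** $F_*:=\inf_\Theta F>-\infty$, and $\|G\|_\infty\le B$ on $\Theta$.

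All three follow from Assumptions 2–4 of [PLADA], where $\Theta$ is compact. Since $L$ may be replaced by any larger constant, our step sizes can be taken as small as those of PLADA. Given a bound $\Delta$ on the loss gap, we write
$$\kappa(s)=\frac{2mB}s+\frac{M^2\Delta}{Ls^2}.$$

### 4.1 Main Results

The proofs are in Appendix C and rest on the lemmas of Appendix B. In Theorems 1 and 2, $O(\cdot)$ hides only absolute constants.

**Theorem 1** (KKT rate with exact fairness). *Suppose that Assumptions 1–3 hold, $\Delta\ge F(p^{\rm in})-F_*$, and $0<\varepsilon^2\le L\Delta$. Algorithm 1 stops after*
$$O\Big(m^2\Big(\frac{L\Delta}{\varepsilon^2}+\log\kappa(s)\Big)\Big)$$
*calls. It returns an $(\varepsilon,\varepsilon^2/L)$-KKT pair $(p,\bar\lambda)$ with at most $m+1$ atoms, and*
$$G(p)\le0,\qquad\|\bar\lambda\|_1\le6\Delta/s,\qquad F(p)\le F(p^{\rm in})+\varepsilon^2/L.$$

**Remark 1.** For fixed $m$, the leading term is optimal. Take $\Theta=\mathbb R^d$ and $G\equiv-1$, so that (2) is a gradient step. A sample from $p$ then satisfies $\|\nabla F\|\le2\varepsilon$ with probability at least $3/4$. In high dimension, every randomized method needs $\Omega(L\Delta/\varepsilon^2)$ gradient evaluations for this (Carmon et al., 2020).

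The strictly feasible start can be dropped, and a strictly feasible point need not even exist.

**Theorem 2** (Arbitrary initialization). *Suppose that Assumptions 1–3 hold, $\Theta$ is compact, and (1) is feasible. Let $\Delta\ge\max_\Theta F-F_*$, $0<\varepsilon^2\le L\Delta$ and $0<\gamma\le\min\{B,\varepsilon^2/L\}$. From any point of $\Theta$, a staged version of Algorithm 1 finds an $(\varepsilon,\varepsilon^2/L)$-KKT pair with at most $m+1$ atoms and $G(p)\le\gamma\mathbf 1$. The number of calls is*
$$O\Big(m^2\Big(\frac{L\Delta}{\varepsilon^2}+\log\kappa(\gamma)\Big)\Big).$$

**Remark 2.** For a sufficiently large budget of $T$ calls, both theorems give mean squared residual $O(m^2L\Delta/T)$ and complementarity error $O(m^2\Delta/T)$. The violation is zero in Theorem 1 and $e^{-\Omega(T/m^2)}$ in Theorem 2.

These are guarantees for the mixture, whose individual atoms need not be feasible. The next theorem shows that this is unavoidable at such a rate. For $\Lambda_0\ge1$, call (1) *$\Lambda_0$-regular* if $r(\theta,\lambda)\le1$ implies $\|\lambda\|\le\Lambda_0$ whenever $\lambda$ is a nonnegative multiple of $G(\theta)_+$.

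**Theorem 3** (Complexity of a single classifier).

*(a) Suppose that Assumptions 1–3 hold, (1) is $\Lambda_0$-regular, and a feasible $\theta_0$ with $F(\theta_0)-F_*\le\Delta$ is given. For $\varepsilon\le1$, an $(\varepsilon,\gamma)$-KKT pair with one atom can be found in at most $1+18\Delta(L+\Lambda_0^2M^2/\gamma)/\varepsilon^2$ calls.*

*(b) There is an absolute constant $c_0>0$ with the following property. Whenever $0<\varepsilon^2\le\gamma\le c_0$, there are a dimension $d$ and a finite family of $2$-regular problems with*
$$m=1,\quad F(t,y)=-t,\quad\Theta=[-21,21]\times\{y\in\mathbb R^d_+:\|y\|\le50\},\quad M=7,\quad G(-1,0)\le-3.$$
*Every randomized algorithm making at most $c_0\gamma^{-1}\varepsilon^{-2}$ calls fails, with probability at least $3/4$ on some member of the family, to return an $(\varepsilon,\gamma)$-KKT pair with one atom. This remains true if each call may use any linear term, any real $\lambda$ and any $\eta>0$ in (2), and also returns the value and subdifferential of $G$ at a chosen point of $\Theta$.*

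Part (a) is the classical quadratic penalty argument, included to show that (b) is tight. On the problems in (b), a single classifier costs $\Theta(\varepsilon^{-3})$ calls for $\gamma=\varepsilon$ and $\Theta(\varepsilon^{-4})$ calls for $\gamma=\varepsilon^2$. A mixture of two classifiers costs $O(\varepsilon^{-2})$ calls in both cases.

## 5 Application to Fairness Constraints

Consider a linear classifier with logistic loss and features of norm at most one. Let $\psi$ be the sigmoid, and let $\varrho_a(\theta)$ be the average of $\psi(\theta^\top x/\vartheta)$ over group $a$, where $\vartheta>0$ controls the sharpness of the surrogate. Demographic parity with tolerance $\varepsilon_0\in(0,1]$ corresponds to $G=|\varrho_a-\varrho_b|-\varepsilon_0$.

If $0\in\Theta$, then $\theta=0$ is a valid input with $s=\varepsilon_0$, and we may take $B=1$ and $M=1/\vartheta$. Theorem 1 returns two classifiers and a mixing probability after
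$$O\Big(\frac{L\Delta}{\varepsilon^2}+\log\Big(\frac2{\varepsilon_0}+\frac{\Delta}{L\vartheta^2\varepsilon_0^2}\Big)\Big)$$
calls. By Jensen's inequality, $|\varrho_a(p)-\varrho_b(p)|\le\varepsilon_0$. A sharper surrogate or a stricter tolerance thus adds only logarithmically many calls. The same bound holds for equalized odds, written as the maximum of two such disparities.

## 6 Conclusions

Proximal Lagrangian steps reach approximate KKT mixtures at the unconstrained rate, for any fixed number of Lipschitz constraints. Single classifiers are polynomially more expensive. Our results are theoretical and assume exact solutions of (2). We leave open the optimal dependence on $m$, the range $\gamma<\varepsilon^2$ in Theorem 3, and stochastic gradients.

## A Notation and Basic Definitions

Norms are Euclidean unless marked otherwise. The all-ones vector is $\mathbf 1$, and $\mathbf e_j$ is the $j$-th unit vector. We write $[x]_a^b=\min\{b,\max\{a,x\}\}$. The normal cone of $\Theta$ is $\mathcal N_\Theta$, and $\partial_C$ is the Clarke subdifferential. We use the following known facts.

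**(F1)** If $\phi_1$ is lower semicontinuous and finite at $\theta$, and $\phi_2$ is $K$-Lipschitz near $\theta$, then $\partial(\phi_1+\phi_2)(\theta)\subseteq\partial\phi_1(\theta)+\partial\phi_2(\theta)$. All elements of $\partial\phi_2(\theta)$ have norm at most $K$ (Rockafellar & Wets, 1998, 10.10 and 9.13).

**(F2)** For locally Lipschitz functions, $\partial\phi\subseteq\partial_C\phi$. The Clarke subdifferential of a finite maximum or minimum lies in the convex hull of those of the active pieces (Clarke, 1990, Proposition 2.3.12).

**(F3)** (Grünbaum's inequality.) Under a log-concave probability density, every closed halfspace containing the barycenter has mass at least $1/e$ (Lovász & Vempala, 2007, Lemma 5.12).

## B Proofs of Key Properties

Assumptions 1–3 are in force throughout this appendix.

**Lemma 4** (Residual of one step). *If $\theta=\mathcal P(c,\mu,\eta)$, then for every $\lambda$,*
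$$r(\theta,\lambda)\le(L+1/\eta)\|\theta-c\|+M\|\lambda-\mu\|.$$

*Proof.* Optimality in (2) gives $-\nabla F(c)-(\theta-c)/\eta\in\partial(\langle\mu,G\rangle+\mathbb I_\Theta)(\theta)$. Extend $\langle\mu-\lambda,G\rangle$ from $\Theta$ to the whole space with Lipschitz constant $M\|\mu-\lambda\|$. By (F1), the vector above lies within $M\|\mu-\lambda\|$ of $\partial(\langle\lambda,G\rangle+\mathbb I_\Theta)(\theta)$. Now add $\nabla F(\theta)$ and use Assumption 1. ∎

**Lemma 5** (Search step). *Under the hypotheses of Theorem 1, start the search from any finite pool containing $\operatorname{supp}p^{\rm in}$. Then*
$$he^{F_*/h}(h/B)^m\le Z_k\le he^{F(p^{\rm in})/h}(2h/s)^m,\tag{7}$$
*and each added point gives $Z_{k+1}\le(1-1/e)Z_k$. If the search stops at round $k$, then $\|\lambda_k\|_1\le\Lambda$ and*
$$U_c(\theta)+\langle\lambda_k,H(\theta)\rangle\ge V_k-\omega+\frac L2\|\theta-c\|^2\qquad\text{for all }c\in C,\ \theta\in\Theta.\tag{8}$$

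*Proof.* Since $\omega\le\Delta$, we have $H(p^{\rm in})\le-(s/2)\mathbf 1$. Also $H\ge-B\mathbf 1$. Hence, within $\mathbb R^m_+\times\mathbb R$,
$$\{v\le F_*-B\|\lambda\|_1\}\subseteq\mathcal K_k\subseteq\{v\le F(p^{\rm in})-\tfrac s2\|\lambda\|_1\}.\tag{9}$$
Integration gives (7) and shows that the barycenter exists.

If $\theta_c$ is added, the halfspace $\{v\ge F(\theta_c)+\langle\lambda,H(\theta_c)\rangle\}$ contains the barycenter, and its interior is removed. The decrease of $Z_k$ follows from (F3).

Next we show that
$$v_k\ge V_k-(m+1)h=V_k-\omega,\tag{10}$$
which is the inequality of Kalai & Vempala (2006) for our unbounded region. Let $z^*$ maximize $v$ on $\mathcal K_k$. For $a>0$, the integral $I(a)=\int_{\mathcal K_k}e^{a(v-V_k)}\,d\lambda\,dv$ is finite by (9), and hence differentiable. A change of variables gives
$$a^{m+1}I(a)=\int_{a(\mathcal K_k-z^*)}e^{v}\,d\lambda\,dv.$$
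This is nondecreasing in $a$, because $\mathcal K_k-z^*$ is convex and contains $0$. Its logarithmic derivative at $a=1/h$ equals $(m+1)h+v_k-V_k$, which proves (10).

The barycenter lies in $\mathcal K_k$, and $V_k\ge F_*$. Thus (9) and (10) give $\frac s2\|\lambda_k\|_1\le\Delta+\omega$, so $\|\lambda_k\|_1\le\Lambda$.

Finally, let $Q_c=U_c-\frac L2\|\cdot-c\|^2$. By Assumption 1, $Q_c\ge F$ on $\Theta$. The point $\theta_c$ minimizes $Q_c+\langle\lambda_k,H\rangle$. When the search stops,
$$Q_c(\theta)+\langle\lambda_k,H(\theta)\rangle\ge F(\theta_c)+\langle\lambda_k,H(\theta_c)\rangle>v_k.$$
Together with (10), this gives (8). ∎

**Lemma 6** (Recovery with concentrated multipliers). *Let $D$ be given by (5), where $C$ is finite and $H$ is a constant shift of $G$ with $\|H\|_\infty\le2B$. Let $R,\delta,\tau>0$. With*
$$O\big(m\log\big[(2+mRB/\delta)(1+mR^2/\tau^2)\big]\big)$$
*evaluations of $D$, one can find $\mu^i\in[0,R]^m$, corresponding minimizers $(c^i,\theta^i)$ in (5), and probability weights $\xi_i$ with the following properties. Writing $u_i=U_{c^i}(\theta^i)$ and $\bar\lambda=\sum_i\xi_i\mu^i$,*
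$$\sum_i\xi_i\big(u_i+\langle\lambda,H(\theta^i)\rangle\big)\le D(\bar\lambda)+\delta\qquad\text{for all }\lambda\in[0,R]^m,\tag{11}$$
$$\sum_i\xi_i\|\mu^i-\bar\lambda\|^2\le\tau^2.\tag{12}$$

*Proof.* Put $\zeta=\delta/(2mR^2)$, $\delta'=\min\{\delta/2,\zeta\tau^2\}$ and $\Gamma=2mRB+\delta/2$. Starting from $X_1=[0,R]^m$, let $\mu^i$ be the centroid of $X_i$, and set
$$g^i=H(\theta^i)-\zeta\mu^i,\qquad X_{i+1}=\{\lambda\in X_i:\langle g^i,\lambda-\mu^i\rangle\ge0\}.$$
Stop if $g^i=0$, or after the first $n$ with $(1-1/e)^n<(\delta'/\Gamma)^m$. This is within the stated number of evaluations.

We claim that $\min_i\langle g^i,\lambda-\mu^i\rangle\le\delta'$ for every $\lambda\in X_1$. This is clear if some $g^i=0$. Otherwise, suppose it fails at $\lambda^\circ$. Each function $\langle g^i,\cdot\rangle$ varies by at most $\Gamma$ on $X_1$, so $X_{n+1}$ contains $\lambda^\circ+(\delta'/\Gamma)(X_1-\lambda^\circ)$. But (F3) gives $\operatorname{vol}X_{n+1}\le(1-1/e)^n\operatorname{vol}X_1$, a contradiction.

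By the minimax theorem, a linear program yields weights $\xi_i$ with
$$\sum_i\xi_i\langle H(\theta^i)-\zeta\mu^i,\lambda-\mu^i\rangle\le\delta'\qquad\text{for all }\lambda\in X_1.\tag{13}$$
The vector $H(\theta^i)$ is a supergradient of the concave function $D$ at $\mu^i$. Therefore
$$\sum_i\xi_i\langle H(\theta^i),\bar\lambda-\mu^i\rangle\ge D(\bar\lambda)-\sum_i\xi_iD(\mu^i)\ge0.$$
Taking $\lambda=\bar\lambda$ in (13) now gives $\zeta\sum_i\xi_i\|\mu^i-\bar\lambda\|^2\le\delta'$, which implies (12).

The left side of (11) equals $\sum_i\xi_iD(\mu^i)+\sum_i\xi_i\langle H(\theta^i),\lambda-\mu^i\rangle$. By concavity and (13), it is at most $D(\bar\lambda)+\delta'+\zeta mR^2\le D(\bar\lambda)+\delta$. ∎

## C Proofs of Main Results in Section 4

### C.1 Proof of Theorem 1

**Number of calls.** By Lemma 5, the search adds at most $3\big((m+1)\Delta/\omega+m\log(2B/s)\big)$ points. With the parameters of Step 3, Lemma 6 uses $O(m\log(\kappa(s)\Delta/\omega))$ evaluations of $D$, and (6) needs one more. Each round or evaluation costs at most $2m+2$ calls. Since $\log(\Delta/\omega)\le\Delta/\omega$, the stated bound follows.

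**Step lengths and multiplier.** Let $k$ be the last round, and put $V=V_k$ and $\ell_i=\|\theta^i-c^i\|$. The set $C$ contains the supports of $p_k$ and $p^{\rm in}$, and $U_c(c)=F(c)$. Averaging over these two mixtures gives
$$D(\lambda)\le V\quad\text{and}\quad D(\lambda)\le F(p^{\rm in})-\tfrac s2\|\lambda\|_1\qquad\text{for }\lambda\ge0.\tag{14}$$
Combining (8), (11) at $\lambda=\lambda_k$, and (14), we obtain
$$V-\omega+\frac L2\sum_i\xi_i\ell_i^2\le\sum_i\xi_i\big(u_i+\langle\lambda_k,H(\theta^i)\rangle\big)\le D(\bar\lambda)+\omega\le V+\omega.\tag{15}$$
Hence $\sum_i\xi_i\ell_i^2\le4\omega/L$ and $D(\bar\lambda)\ge V-2\omega$. The second inequality in (14) then yields
$$\tfrac s2\|\bar\lambda\|_1\le F(p^{\rm in})-V+2\omega.\tag{16}$$
The right side is at most $3\Delta$, so $\|\bar\lambda\|_1\le\Lambda$.

**Feasibility.** The vector $\lambda_k+2\Lambda\mathbf e_j$ lies in $[0,3\Lambda]^m$. Inserting it in (11) and using (15) gives $V-\omega+2\Lambda H_j(q)\le V+\omega$. Thus $H_j(q)\le\omega/\Lambda$, which means $G_j(q)\le0$.

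**Complementarity.** By (11) at $\lambda=0$ and the definition of $D$,
$$\sum_i\xi_iu_i\le D(\bar\lambda)+\omega\le\sum_i\xi_iu_i+\langle\bar\lambda,H(q)\rangle+\omega.$$
It follows that
$$\sum_j\bar\lambda_j|G_j(q)|=-\langle\bar\lambda,H(q)\rangle+\frac\omega\Lambda\|\bar\lambda\|_1\le2\omega.\tag{17}$$

**Stationarity in atoms and weights.** By (12) and Minkowski's inequality,
$$\sum_i\xi_i\big(3L\ell_i+M\|\mu^i-\bar\lambda\|\big)^2\le\big(6\sqrt{L\omega}+\sqrt{L\omega}\big)^2=49L\omega.$$
The numbers $u_i+\langle\bar\lambda,H(\theta^i)\rangle-D(\bar\lambda)$ are nonnegative, and their $\xi$-average is at most $\omega$ by (11). By Assumption 1, $0\le u_i-F(\theta^i)\le\frac32L\ell_i^2$, so these differences average at most $6\omega$. Consequently $\sum_i\xi_i\chi_i\le56\omega$.

Program (6) has $m+1$ equality constraints, including normalization. Its basic optimal solution therefore has at most $m+1$ atoms, and it satisfies $\sum_ip_i\chi_i\le56\omega$. Since $G(p)=G(q)$, feasibility and (17) hold for $p$.

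Put $\bar v=D(\bar\lambda)-(\omega/\Lambda)\|\bar\lambda\|_1$. Lemma 4 with $\eta=1/(2L)$ gives
$$r(\theta^i,\bar\lambda)^2/L+|\mathcal L(\theta^i,\bar\lambda)-\bar v|\le\chi_i.$$
Therefore
$$\mathbb E_p\,r(\theta,\bar\lambda)^2\le56L\omega\le\varepsilon^2,\qquad\mathbb E_p|\mathcal L(\theta,\bar\lambda)-\mathcal L(p,\bar\lambda)|\le112\omega=\varepsilon^2/L.$$
Finally, $F(p)=\mathcal L(p,\bar\lambda)-\langle\bar\lambda,G(p)\rangle\le\bar v+58\omega$, and $\bar v\le V\le F(p^{\rm in})$. ∎

### C.2 Proof of Theorem 2

Let $\omega$ be as in Algorithm 1. Put $J=\lceil\Delta/\omega\rceil$ and $\gamma_j=2^{j-J}\gamma$ for $0\le j\le J$. We relax the constraints by $\gamma_j$ and double this amount until doubling no longer helps.

**Initialization.** Let $\theta_0$ be the starting point and let $D_\Theta>0$ bound the diameter of $\Theta$. The function $U_{\theta_0}$ varies by at most $W=\|\nabla F(\theta_0)\|D_\Theta+LD_\Theta^2$ on $\Theta$. Apply Lemma 6 with $C=\{\theta_0\}$, $H=G$, $\delta=W$ and $R=\tau=4W/\gamma_0$. This takes $O(m\log(2mB/\gamma_0))$ calls.

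Because (1) is feasible, $D(\bar\lambda)\le\max_\Theta U_{\theta_0}$. Then (11) at $\lambda=R\mathbf e_l$ gives $G_l(q)\le2W/R=\gamma_0/2$ for every $l$. By Carathéodory's theorem, we obtain a mixture $p^{(-1)}$ with at most $m+1$ atoms and $G(p^{(-1)})\le(\gamma_0/2)\mathbf 1$.

**Stages.** In stage $j=0,1,\dots$, run the search of Algorithm 1 on the constraint map $G-\gamma_j\mathbf 1$, which is bounded by $2B$. Use the input $p^{(j-1)}$ and the margin $s=\gamma_j/2$, and retain the pool of the previous stage. Let $p^{(j)}$ be the last solution of (3) in this stage. It satisfies $G(p^{(j)})\le\gamma_j\mathbf 1$, so it is a valid input for stage $j+1$.

Stop at the first $j\ge1$ with $F(p^{(j-1)})-F(p^{(j)})\le\omega$. Such a $j\le J$ exists because $F$ varies by at most $\Delta$. Run Steps 3 and 4 for this stage only.

**Accuracy.** The argument of Appendix C.1 applies to $G-\gamma_j\mathbf 1$ and gives $G(p)\le\gamma_j\mathbf 1\le\gamma\mathbf 1$. The first and last conditions of Definition 1 are unaffected by a constant shift of $G$. By (16) and the stopping rule, $\gamma_j\|\bar\lambda\|_1\le12\omega$. With (17), this gives
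$$\sum_l\bar\lambda_l|G_l(p)|\le\sum_l\bar\lambda_l|G_l(p)-\gamma_j|+\gamma_j\|\bar\lambda\|_1\le14\omega\le\varepsilon^2/L.$$

**Number of calls.** In stage $j$ we have $H=G-\gamma_j(1-\omega/(12\Delta))\mathbf 1$, which decreases with $j$. So the dual region only shrinks when a new stage begins. Comparing the upper bound (7) in stage $0$ with the lower bound in any later stage, the total number of added points is at most
$$3\big((m+1)\Delta/\omega+m\log(8B/\gamma_0)\big).$$
At most $J+1$ further rounds add no point. Since $\log\kappa(\gamma_0/2)=O(J+\log\kappa(\gamma))$, the initialization, the searches and the final recovery all fit within the stated bound. ∎

### C.3 Proof of Theorem 3(a)

Put $\rho=\Lambda_0^2/\gamma$, $K=L+\rho M^2$ and $\Phi=F+\frac\rho2\|G_+\|^2$. Iterate
$$\lambda_k=\rho\,G(\theta_k)_+,\qquad\theta_{k+1}=\mathcal P(\theta_k,\lambda_k,1/(2K)).$$
The function $z\mapsto\frac\rho2\|z_+\|^2$ has a $\rho$-Lipschitz gradient, so
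$$\Phi(\theta)\le\Phi(\theta_k)+\langle\nabla F(\theta_k),\theta-\theta_k\rangle+\langle\lambda_k,G(\theta)-G(\theta_k)\rangle+\tfrac K2\|\theta-\theta_k\|^2.$$
Comparing $\theta_{k+1}$ with $\theta_k$ in (2) gives $\Phi(\theta_{k+1})\le\Phi(\theta_k)-\frac K2\|\theta_{k+1}-\theta_k\|^2$. Lemma 4 gives $r(\theta_{k+1},\lambda_{k+1})\le3K\|\theta_{k+1}-\theta_k\|$.

Within $1+18K\Delta/\varepsilon^2$ steps, some iterate therefore has residual at most $\varepsilon$. By regularity, its multiplier satisfies $\|\lambda\|\le\Lambda_0$. Hence $\|G_+\|=\|\lambda\|/\rho\le\gamma$ and $\sum_j\lambda_j|G_j|=\|\lambda\|^2/\rho\le\gamma$. ∎

### C.4 Proof of Theorem 3(b)

Notation in this subsection is local. We build a chain of coordinates that a short proximal step can advance by only one link. Concave kinks in the constraint prevent long steps from doing better.

**The chain.** Fix integers $J\ge1$ and $N\ge900J$, and put
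$$n=JN,\qquad\sigma=N^{-1/2},\qquad\beta=\sigma/225,\qquad a=30\sqrt J.$$
Let $a_i=a$ if $N$ divides $i$, and $a_i=3\sigma$ otherwise. For $x\in\mathbb R^n$, with the convention $x_0=3\sigma$, define
$$\phi_i(x)=\big[x_i+[x_{i-1}]_\sigma^{3\sigma}-2\sigma\big]_0^{a_i+\sigma}.$$
For $0\le j<J$, let
$$b_j(x)=\beta\sum_{jN<i\le(j+1)N}\phi_i(x),\qquad d_j(x)=\Big(\sum_{1\le i\le jN}(a_i-x_i)_+^2\Big)^{1/2},$$
and set
$$g=\max_j\,(j-d_j),\qquad f=\max_j\,(j-d_j+b_j).$$

Since $a\le\sqrt N$, we have $0\le b_j\le\beta(4\sigma N+a)\le1/2$. Also $b_j$ is $2\beta\sqrt N$-Lipschitz. Hence $g$ is $1$-Lipschitz, $f$ is $2$-Lipschitz, and
$$0\le g\le f\le g+\tfrac12\le J.$$
Every piece of $f$ and $g$ is nondecreasing in each coordinate.

**Lemma 7.** *Fix $1\le k\le n$ and $x\in\mathbb R^n$.*

*(i) Obtain $x'$ from $x$ by setting to zero the coordinates in $E=\{i\ge k:x_i>\sigma\}$. If $\ell\ge\|x-x'\|$, then*
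$$g(x)-g(x')\le\frac{2\ell^2}{225J},\qquad f(x)-f(x')\le\frac{2\ell^2}{225}.$$

*(ii) If $E=\emptyset$, then $f(x)$ and $g(x)$ are unchanged when $x_{k+1},\dots,x_n$ are set to zero.*

*Proof.* Let $j_0=\lfloor(k-1)/N\rfloor$. Let $j$ be an active index at $x$ for the function under consideration. Since $f,g\ge0$, we have $d_j(x)\le J$.

If $j\le j_0$, then $d_j(x')=d_j(x)$ and
$$b_j(x)-b_j(x')\le2\beta\sum_{i\in E}x_i\le2\beta\ell^2/\sigma.$$
This proves (i) in this case.

If $j>j_0$, let $\nu$ count the indices among $(j_0+1)N,(j_0+2)N,\dots,jN$ at which $x_i>a/2$. These indices belong to $E$, so $\nu\le4\ell^2/a^2$. At the point $x$,
$$2J(d_j-d_{j_0})\ge d_j^2-d_{j_0}^2\ge(j-j_0-\nu)a^2/4.$$
Thus $d_j-d_{j_0}\ge2(j-j_0-\nu)$, and
$$j-d_j(x)+\tfrac12<j_0-d_{j_0}(x)+2\nu\le g(x')+2\nu.\tag{18}$$
As $g\le f$ and $2\nu\le2\ell^2/(225J)$, part (i) follows.

If $E=\emptyset$, then $\nu=0$ and $x'=x$, so (18) shows that no $j>j_0$ is active. Moreover $\phi_i(x)=0$ for $i>k$. Both facts also hold after the truncation, and the remaining terms involve only $x_1,\dots,x_k$. This proves (ii). ∎

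**The constraint.** Define
$$G(t,x)=\min\big\{\,t+3,\ \ 2(t-g(x))+3,\ \ 3(t-f(x)),\ \ 4(t-g(x))+3,\ \ 5t+3\,\big\}.$$
This function is $7$-Lipschitz and nonincreasing in $x$. The $t$-component of each Clarke subgradient lies in $[1,5]$. Let $I=[-21J,21J]$.

**Lemma 8.** *Let $x$, $x'$ and $\ell>0$ be as in Lemma 7(i). Let $\lambda\in\mathbb R$, and let $q$ be a quadratic polynomial with $q''=\alpha>0$. For every $t\in I$ there is $t'\in I$ such that*
$$\lambda G(t',x')+q(t')<\lambda G(t,x)+q(t)+\alpha\ell^2/4.$$

*Proof.* If $\lambda\le0$, take $t'=t$ and use $x'\le x$. Otherwise divide by $\lambda$, so that $\lambda=1$. If the first or last piece of $G$ is active at $(t,x)$, again take $t'=t$.

We may therefore assume that a piece of slope $u\in\{2,3,4\}$ in $t$ is active. Then $ut-4J\le G(t,x)\le\min\{t,5t\}+3$. This gives $|t|\le7J$ and $G(t,x)\ge3t-11J$. Note that the average of $q(t-w)$ and $q(t+w)$ is $q(t)+\alpha w^2/2$.

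Suppose first that $\alpha<1/(7J)$. Use the last piece at $t-14J$ and the first piece at $t+14J$. The average of $G(\cdot,x')+q$ over these two points is at most
$$3t+3-28J+q(t)+98\alpha J^2<3t-11J+q(t).$$
So one of the two points serves as $t'$.

Now suppose that $\alpha\ge1/(7J)$. By Lemma 7,
$$4\big(g(x)-g(x')\big)\le\frac{8\ell^2}{225J}<\frac{\alpha\ell^2}4.\tag{19}$$
If $u\in\{2,4\}$, take $t'=t$. If $u=3$ and $\alpha\ge1/9$, take $t'=t$ as well, since $3(f(x)-f(x'))\le6\ell^2/225<\ell^2/36$.

It remains to treat $u=3$ and $\alpha<1/9$. Use the fourth piece at $t-9$ and the second piece at $t+9$. Since $f\le g+\frac12$, the average of $G(\cdot,x')+q$ over these points is at most
$$3(t-g(x'))-6+q(t)+\tfrac{81}2\alpha\le G(t,x)+q(t)+3\big(g(x)-g(x')\big).$$
By (19), one of them serves as $t'$. ∎

**The family.** Put $R=50J$ and $Y=\{y\in\mathbb R^d_+:\|y\|\le R\}$. For an injection $\pi:\{1,\dots,n\}\to\{1,\dots,d\}$, let $y_\pi=(y_{\pi(i)})_{i\le n}$. The problem indexed by $\pi$ is to minimize $F(t,y)=-t$ over $I\times Y$ subject to $G_\pi(t,y):=G(t,y_\pi)\le0$. We also need the truncation
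$$G^k_\pi(t,y)=G\big(t,(y_{\pi(1)},\dots,y_{\pi(k)},0,\dots,0)\big).$$

Every call allowed in the theorem minimizes, over $I\times Y$, a function of the form
$$\lambda G_\pi(t,y)+\tfrac\alpha2(t^2+\|y\|^2)-w_0t-\langle w,y\rangle,\qquad\alpha>0.\tag{20}$$
Put $S=64nNR^2$. Let $\operatorname{Top}(w)$ be the set of indices of the $2S+n$ largest entries of $w$, with ties broken by index.

**Lemma 9** (One link per call). *If $\pi(i)\notin\operatorname{Top}(w)$ for all $i\ge k$, then replacing $G_\pi$ by $G_\pi^k$ in (20) changes neither the set of minimizers nor the constraint values on that set.*

*Proof.* By Lemma 7(ii), the two constraint functions agree wherever $y_{\pi(i)}\le\sigma$ for all $i\ge k$. It suffices to show that every minimizer of either problem has this property.

Suppose that $(t,y)$ does not have it. Put $x=y_\pi$, and let $E$ and $x'$ be as in Lemma 7. Then $\ell:=\|x-x'\|>\sigma$, and $\mu:=\sum_{i\in E}x_i\le\sqrt n\,\ell$.

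At least $2S$ indices of $\operatorname{Top}(w)$ lie outside the range of $\pi$. Since $\|y\|\le R$, we can choose $S$ of them at which $y_j\le R/\sqrt S$. Obtain $y'$ from $y$ by adding $\mu/S$ to each of these coordinates and setting the coordinates in $\pi(E)$ to zero. Then $y'_\pi=x'$ and $\langle w,y'\rangle\ge\langle w,y\rangle$. Moreover,
$$\|y'\|^2-\|y\|^2\le-\ell^2+\frac{2\mu R}{\sqrt S}+\frac{\mu^2}S\le-\frac{\ell^2}2.$$

Hence $y'\in Y$, and $\frac\alpha2\|y\|^2-\langle w,y\rangle$ decreases by at least $\alpha\ell^2/4$. Lemma 8 now gives $t'\in I$ such that $(t',y')$ is strictly better than $(t,y)$ in (20). For $G^k_\pi$, apply Lemma 8 to $(x_1,\dots,x_k,0,\dots,0)$ with the same $\ell$. ∎

**Lemma 10** (No early KKT point). *Let $(t,y)\in I\times Y$ and $\lambda\ge0$. If $y_{\pi(n)}\le\sigma$, $G_\pi(t,y)\le\frac1{10}$ and $\lambda|G_\pi(t,y)|\le\frac1{10}$, then $r((t,y),\lambda)>\beta/10$.*

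*Proof.* Put $x=y_\pi$. We first show that every $v\in\partial_Cf(x)$ has $\|v\|\ge\beta/\sqrt2$.

Let $i_*$ be the first index with $x_i<a_i$, which exists because $x_n\le\sigma$. Put $j_*=\lfloor(i_*-1)/N\rfloor$. All Clarke subgradients of the pieces of $f$ are nonnegative vectors, and there are three kinds of pieces.

- Pieces $j<j_*$ are inactive, because $d_{j_*}(x)=0$.
- Near $x$, piece $j_*$ is $\beta x_{i_*}$ plus a nondecreasing function. Indeed, the outer truncation in $\phi_{i_*}$ is inactive, since its argument is $x_{i_*}+\sigma\in(0,a_{i_*}+\sigma)$. The subgradients of this piece have norm at least $\beta$.
- For $j>j_*$, we have $d_j(x)>0$, so $d_j$ is continuously differentiable near $x$ with unit gradient. The subgradients of piece $j$ have norm at least $1$.

By (F2), $v=\sum_j\xi_jv_j$ is a convex combination of such vectors. Nonnegativity and the Cauchy–Schwarz inequality give
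$$\|v\|^2\ge\sum_j\xi_j^2\|v_j\|^2\ge(\beta^{-2}+J)^{-1}\ge\beta^2/2.$$

By (F1) and (F2), it now suffices to bound the norm of any
$$z=(z_t,z_y)\in\nabla F+\lambda\,\partial_CG_\pi(t,y)+\mathcal N_{I\times Y}(t,y)$$
from below, and we may assume $\|z\|\le1/2$. Since $G_\pi(21J,y)>1$, we have $t<21J$. Hence $z_t\le-1+5\lambda$, so $\lambda\ge1/10$ and $|G_\pi(t,y)|\le1$.

In particular, $t\ge f(x)-1/3$. All pieces of $G$ except the third then exceed $1$, so $G=3(t-f)$ near $(t,x)$. It follows that
$$z_y=-3\lambda v-\varsigma+\rho y.$$
Here $v\in\partial_Cf(x)$ is embedded in $\mathbb R^d$ through $\pi$. The vector $\varsigma\ge0$ vanishes wherever $y_j>0$. The scalar $\rho\ge0$ vanishes unless $\|y\|=R$.

Let $A=\{\pi(i):x_i\le a_i+2\sigma\}$. The function $f$ is locally independent of $x_i$ when $x_i>a_i+2\sigma$, so $v$ is supported on $A$. Also
$$\|y_A\|^2\le25J+J(a+2)^2\le R^2/2.$$
Thus $\rho\|y_A\|\le\rho\|y_{A^c}\|\le\|z\|$, and
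$$3\lambda\|v\|\le\|(3\lambda v+\varsigma)_A\|\le\|z\|+\rho\|y_A\|\le2\|z\|.$$
We conclude that $\|z\|\ge3\beta/(20\sqrt2)>\beta/10$. ∎

**Completion of the proof.** Consider an algorithm that makes $n-1$ calls, and fix its random seed. Let the oracle return the lexicographically first minimizer, and draw $\pi$ uniformly at random. Define a surrogate run in which call $k$ is answered using $G^k_\pi$. In this run, query $k$ depends only on $\pi(1),\dots,\pi(k-1)$. The same holds for the output, which we treat as query $n$.

To each query, associate the union of $\operatorname{Top}(w)$ and the set of coordinates at which its chosen point has $y_j\ge\sigma$. For the output, use only the latter set. Each associated set has at most $2S+n+NR^2$ elements. The probability that, for some $k$, the $k$-th set contains some $\pi(i)$ with $i\ge k$ is at most
$$\frac{n^2(2S+n+NR^2)}{d-n}.$$
This is at most $1/4$ when $d$ is large.

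Outside this event, Lemmas 7(ii) and 9 show by induction that the true run equals the surrogate run. Its output then has $y_{\pi(n)}<\sigma$. By Lemma 10, the output is not a $(\beta/10,1/10)$-KKT pair for any multiplier. Averaging over the seed, some fixed $\pi$ causes failure with probability at least $3/4$.

These problems are $2$-regular. Indeed, $G_\pi(t,y)>0$ forces $t>-21J$, and then every residual vector has $t$-component at least $\lambda-1$. Also $G_\pi(-J,0)\le-3J$.

Finally, replace $G_\pi(\theta)$ by $G_\pi(J\theta)/J$ and divide the domain by $J$. This preserves subgradients and multipliers, and it gives the data stated in the theorem. The unattained tolerances become $(\beta/10,1/(10J))$. For $\varepsilon^2\le\gamma\le10^{-10}$, choose
$$J=\lfloor10^{-10}/\gamma\rfloor,\qquad N=\lfloor(2250\,\varepsilon)^{-2}\rfloor.$$
Then $J\ge1$, $N\ge900J$, $\varepsilon\le\beta/10$ and $\gamma\le1/(10J)$. For a sufficiently small absolute constant $c_0$, we also have $n-1\ge c_0\gamma^{-1}\varepsilon^{-2}$. ∎
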